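# The largest speed-up of conservative parallel discrete event simulations on a ring with identical renewal clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a ring of $L$ processing elements, each carrying one lattice site and following the conservative update rule. The virtual time increments are independent, with a common law that has a density and a finite mean. For this system Kolakowska, Novotny and Rikvold derived the mean-field speed-up $(L+1)/4$ by an argument that does not use the law. We determine how large the true speed-up can be. Its supremum over all such laws, which may depend on $L$, is
$$\frac L2-\frac14\ln\frac{2L}{3\pi}-\frac12+o(1).$$
It is approached by nearly periodic clocks that take rare, long pauses. Large variability is necessary: if the variance of the increments is at most $V$ times their squared mean, the smallest shortfall from $L/2$ is, for large $L$, of order $\ln L+\sqrt L/(1+V)$. For nearly periodic clocks without pauses we obtain the limiting distribution of the number of updates per step in terms of Eulerian numbers.

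## I. INTRODUCTION

An asynchronous lattice system changes its state at isolated instants, set at each site by a local clock. In a conservative parallel simulation the sites are assigned to processing elements (PEs), and a PE handles its next event only when no neighbor has an earlier one pending. Lubachevsky [1] formulated this scheme for general clocks, with Poisson clocks as the main example. Its speed-up is the mean number of PEs that update in one parallel step.

Most quantitative work concerns Poisson clocks on a ring with one site per PE. Korniss *et al.* [2] treated the pending times as a growing surface and measured a limiting utilization of about $0.2464$. Kolakowska, Novotny and Rikvold [3] counted the shapes of this surface with equal weights. They obtained a binomial distribution of updates and the speed-up $(L+1)/4$; see also [4]. The Poisson model is equivalent to ballistic deposition with growth rate $L/s$, where $s$ is the speed-up. Atar, Athreya and Kang [5] proved bounds that give $3.21<L/s<5.35$ for $L\ge5$. Braun [6] solved the case $L=4$, and the limit $4$ was conjectured in [7].

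The count in [3] does not use the distribution of the time increments. Its authors point out that the correlations they neglect do depend on it. We ask how far the speed-up can rise above their formula when the distribution is allowed to vary.

Adjacent PEs never update together, so $s\le L/2$. One might expect the most regular clocks to come closest to this ceiling, since regular input minimizes delay in simple queues [8]. For periodic clocks the algorithm reduces to scheduling by edge reversal, whose concurrency was determined by Barbosa and Gafni [9]. Their result is the closest antecedent of this work, but it does not cover fluctuating clocks.

Regular clocks turn out not to be optimal. They fall short of $L/2$ by about $\sqrt{L/6\pi}$, whereas suitable pauses reduce the shortfall to about $\frac14\ln L$. Our main result is that no common increment law with a density and a finite mean improves on this construction by more than $o(1)$. We know of no earlier solution of this extremal problem.

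Section II defines the model and relates the speed-up to causal chains. Section III gives the update statistics of nearly periodic clocks. Section IV determines the optimal performance, with and without a bound on the variance. Section V discusses small rings and the limits of the results. The longer derivations are in the appendices.

## II. MODEL OF CONSERVATIVE UPDATE EVENTS

There are $L\ge4$ sites, indexed modulo $L$. Bond $k$ joins sites $k$ and $k+1$. The local virtual times start at $\tau_k(0)=0$ and evolve by
$$\tau_k(n+1)=\tau_k(n)+\eta_k(n)\,\mathbf 1\{\tau_k(n)\le\min(\tau_{k-1}(n),\tau_{k+1}(n))\}.\tag{1}$$
The increments are positive and independent, with common law $F$. We call $F$ *admissible* if it has a density and a finite mean $a$, and write $\bar F(x)=\Pr(\eta>x)$. The density excludes ties, which would let neighbors update together. If $p(n)$ PEs update in step $n$, the speed-up is
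$$s(L;F)=\lim_{n\to\infty}\frac1n\sum_{i\le n}p(i).$$
Below, $c$, $C$ and $L_0$ denote positive absolute constants.

### A. Causal chains

The successive positive values of $\tau_k$ are the *events* of a renewal process, the clock of site $k$. The interval between consecutive events is a *gap*. We use the following standard facts [10]. A renewal process with an admissible law can be coupled with its stationary version so that the two eventually coincide. The stationary version is mixing, and its first event after a fixed time has delay density $\bar F/a$. All expectations below refer to independent stationary clocks.

A *chain* is a sequence of events with increasing times in which consecutive events lie on equal or adjacent sites. Let $H(I)$ be the largest number of events in a chain inside the time interval $I$. It is subadditive, so Kingman's theorem [11] gives, almost surely,
$$\gamma:=a\lim_{T\to\infty}\frac{H((0,T])}T=a\inf_{T>0}\frac{\mathbb EH((0,T])}T.\tag{2}$$
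By the coupling, the limit is the same for clocks started at zero. The next lemma is the usual critical-path principle [12].

**Lemma 1.** *For admissible $F$, almost surely $s(L;F)=L/\gamma$.*

*Proof.* An event is processed in the first step after all earlier events on its own and adjacent sites have been processed. Apart from the initial step, its step number is therefore the length of the longest chain ending at it.

For an event at time $t$ this length is at most $H((0,t])$. All gaps meeting $(0,t]$ have length $o(t)$, so a chain can be steered to any site in time $o(t)$. Hence the length is at least $H((0,(1-\delta)t])$ for fixed $\delta>0$ and large $t$. Events near time $t$ are thus processed near step $\gamma t/a$, and about $Lt/a$ events precede $t$. ∎

Put $\epsilon=\gamma-2$. The *deficit* is
$$d:=\frac L2-s=\frac{L\epsilon}{2(2+\epsilon)}.\tag{3}$$
Both quantities are unchanged when $\eta$ is rescaled.

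### B. Walkers

A *walker* sits on a bond and collects every event at the two ends of that bond. At such an event it may cross the site of the event and move to the next bond. The events it collects form a chain.

Fix a window $(0,T]$. Let $A(j,j')$ be the largest number of events collected by a walker that starts on bond $j$ and ends on bond $j'$, or $-\infty$ if there is no such walker. Let
$$Q=\max_f\sum_jA(j,f(j)),$$
where $f$ ranges over permutations of the bonds.

**Lemma 2.** *If $a=1$, then $\gamma\ge\mathbb EQ/(LT)\ge\mathbb EA(j,j)/T\ge2$.*

*Proof.* Optimal families in consecutive windows can be joined, because each starts and ends with one walker on every bond. After $n$ windows the $L$ walkers have collected $n\,\mathbb EQ$ events on average, and each has collected at most $H((0,nT])$. This gives the first inequality. For the others, take $f$ to be the identity, and then keep the walker at rest. ∎

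We also use the *greedy run*. Set $t_0=0$ and, for $1\le k\le L$, let $t_k$ be the first event of site $k$ after $t_{k-1}$. Clock $k$ is stationary and independent of clocks $1,\dots,k-1$. Hence the wait $R_k=t_k-t_{k-1}$ is independent of those clocks, and the waits are independent with density $\bar F/a$. The same holds from any starting site and in either direction.

### C. The imbalance of the ring

For distinct numbers $\theta_1,\dots,\theta_L$ define
$$\chi_k=\operatorname{sgn}(\theta_{k+1}-\theta_k),\qquad W=\sum_k\chi_k,\qquad P=\frac{L-|W|}2.$$
Thus $P$ is the smaller of the numbers of rising and falling bonds.

Suppose the $\theta_k$ are independent with a common continuous law. Rotating the largest one to the last position shows that there are $j$ rising bonds with probability $\mathrm{Eu}(L-1,j-1)/(L-1)!$. Here the Eulerian number $\mathrm{Eu}(n,i)$ counts permutations of $n$ letters with $i$ ascents.

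Put $\mu_L=\mathbb E|W|$ and $\nu_L=\mathbb E[L/(2P)]-1$. Appendix D shows that
$$\mathbb EW^2=\frac L3,\qquad \mu_L\sim\sqrt{\frac{2L}{3\pi}},\qquad L\nu_L=\mu_L+O(1).\tag{4}$$

## III. STEADY-STATE UPDATE STATISTICS FOR NEARLY PERIODIC CLOCKS

### A. Chains with frozen phases

The following lemma is a form of the cycle bound for edge reversal [9]. The *displacement* $X$ of a chain is its number of rightward steps minus its number of leftward steps.

**Lemma 3.** *Suppose the events of site $k$ lie in $\theta_k+\mathbb Z$, with distinct $\theta_k\in(0,1)$. A chain of $h$ events in an interval of length $r$ satisfies*
$$h\le2r+\frac{|W||X|}L+2L.\tag{5}$$
*In particular $h\le L(r+L)/P$. If some site has no event in the interval, then $h\le2r+3L$.*

*Proof.* Give weight $\chi_k$ to a step $k\to k+1$, weight $-\chi_k$ to the reverse step, and weight $0$ to a step that stays on its site. Unless its weight is $+1$, a step raises the integer part of the time by at least one. Thus the weight plus twice this rise is always at least one.

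The rises sum to at most $r+1$. The weights sum to at most $|W||X|/L+L-1$. Hence $h\le2r+|W||X|/L+L+2$, which gives (5). For the last two statements use $|X|\le h$ and $|X|<L$, respectively. ∎

Our examples use the increments
$$\eta=J+\sigma\xi,\qquad \Pr(J=\ell)=q,\quad\Pr(J=1)=1-q.\tag{6}$$
Here $\ell\ge2$ is an integer, $0<\sigma\le1/2$, and $\xi$ is uniform on $[-1,1]$ and independent of $J$. The mean is $a=1+q(\ell-1)$. We call an increment with $J=\ell$ a *pause*.

Write $\mathbb E_0$ for the stationary system with $\sigma=0$. Its delay density is constant on unit intervals. Its events at site $k$ therefore form a set $\theta_k+Z_k$, where $\theta_k$ is uniform on $(0,1)$ and $Z_k$ is an independent stationary renewal set of integers with density $1/a$.

As $\sigma\to0$, the event times in a fixed window converge in law to those of this system. The limit almost surely has no ties and no events at the endpoints, and the number of events is bounded. Since $H$ depends only on the order of the events, Eq. (2) gives
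$$\limsup_{\sigma\to0}\gamma\le a\,\frac{\mathbb E_0H((0,T])}T\qquad\text{for every }T>0.\tag{7}$$

### B. Probability distribution of updates

**Theorem 1.** *Fix $L\ge4$ and let $\eta$ be uniform on $[1-\sigma,1+\sigma]$. As $\sigma\to0$, the upper and lower long-run frequencies of steps with exactly $j$ updates both tend to*
$$g(j;L)=\frac{\Pr(P=j)}{j\,\mathbb E[1/P]},\qquad 1\le j\le L/2.\tag{8}$$
*The speed-up tends to $L/[2(1+\nu_L)]$. For large $L$ this equals $L/2-\sqrt{L/6\pi}+o(\sqrt L)$.*

*Proof.* Equation (7) with $q=0$ and Lemma 3 give $\limsup_{\sigma\to0}\gamma\le\mathbb E[L/P]$.

Divide virtual time into blocks of length $T>3L$. Call a block $B$ *regular* if, on every bond, the events of the two sites alternate within $B$. For fixed $T$ this has probability tending to one as $\sigma\to0$. Compute $\chi_k$, $W_B$ and $P_B$ from the first events of the sites in $B$. Then $P_B$ has the law of $P$.

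Say that a step *belongs* to $B$ if all the $\tau_k$ lie in $B$ when it starts. Suppose $B$ is regular and site $k$ has so far processed $c_k$ events of $B$. Causality and alternation give
$$\operatorname{sgn}(\tau_{k+1}-\tau_k)=\chi_k+2(c_{k+1}-c_k).$$
These signs sum to $W_B$. Each local minimum uses one rising and one falling bond, so $p\le P_B$ in every step that belongs to $B$.

Adjacent virtual times differ by at most $3/2$, so all virtual times lie within $L$ of each other. Every event of $B$ farther than $L$ from its ends is therefore processed in a step belonging to $B$. Let $n_B$ be the number of these steps, and let $b_B$ of them have $p<P_B$. Then
$$n_B\ge\frac{L(T-3L)}{(1+\sigma)P_B}+\frac{b_B}{P_B}.$$

Apply the ergodic theorem to the blocks, and let $\sigma\to0$ and then $T\to\infty$. Per unit of virtual time, regular blocks with $P_B=j$ contribute at least $(L/j)\Pr(P=j)$ steps through the first term alone. These contributions sum to $\mathbb E[L/P]$, which is also our upper bound on the rate of all steps.

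Hence $\gamma\to\mathbb E[L/P]=2(1+\nu_L)$. Moreover, steps with $p<P_B$ and steps that belong to no regular block have vanishing rate. This proves (8), and the expansion follows from (4). ∎

## IV. OPTIMAL PERFORMANCE OF THE CONSERVATIVE ALGORITHM

### A. The largest speed-up

Let $s^*(L)$ be the supremum of $s(L;F)$ over admissible laws.

**Theorem 2.** *As $L\to\infty$,*
$$s^*(L)=\frac L2-\frac14\ln\frac{2L}{3\pi}-\frac12+o(1).\tag{9}$$
*If admissible laws $F_L$ of mean one satisfy $s(L;F_L)=s^*(L)-o(1)$, then*
$$L\,\mathbb E(\eta-2)^+=\frac12\ln\frac{2L}{3\pi}+o(1).\tag{10}$$

The left side of (10) is the mean number of clocks that, at a fixed virtual time, have been silent for more than two time units. The upper bound in (9) rests on the following inequality, derived in Appendix B.

**Proposition 1.** *Let $F_L$ be admissible laws of mean one with deficit $d=O(\ln L)$, and put $\lambda=L\,\mathbb E(\eta-2)^+$. Then*
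$$2d\ge\lambda+(1-o(1))\,\mu_Le^{-\lambda}-o(1).\tag{11}$$

*Proof of Theorem 2.* We first evaluate the laws (6). Take $\sigma=0$ and an integer $T$. Call $[n,n+1)$ *full* if $n\in Z_k$ for every $k$. This has probability $a^{-L}$, independently of the phases.

Cut $[0,T)$ at each integer $n$ such that some $Z_k$ contains exactly one of $n-1$ and $n$. The mean number of pieces is at most $1+2LqT$. Each piece either consists of full intervals or misses a site entirely. By Lemma 3, a chain in a piece of length $r$ has at most $Lr/P+L^2$ events in the first case, and at most $2r+L^2$ in the second. Therefore
$$\frac{\mathbb E_0H((0,T])}T\le2+2\nu_La^{-L}+2L^3q+\frac{L^2}T.$$
Use (7), let $T\to\infty$, and then let $\ell\to\infty$ with $a$ fixed, so that $q\to0$. We obtain
$$s^*(L)\ge\frac L{2a(1+\nu_La^{-L})}\qquad\text{for every }a\ge1.\tag{12}$$
For large $L$ choose $a=1+(\ln\mu_L)/L$. By (4),
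$$L-2s^*(L)\le\ln\mu_L+1+o(1).$$

Conversely, take any sequence of laws within $o(1)$ of the optimum, rescaled to mean one. By the bound just proved, its deficit is $O(\ln L)$. With $y=\lambda-\ln\mu_L$, Eq. (11) becomes
$$2d\ge\ln\mu_L+y+(1-o(1))e^{-y}-o(1).$$
The convex function $y+e^{-y}$ has its unique minimum, equal to one, at $y=0$. Hence $2d=\ln\mu_L+1+o(1)$ and $y\to0$. Equation (4) now gives (9) and (10). ∎

### B. Clocks with bounded variance

Let $s^*(L,V)$ be the supremum over admissible laws with $\operatorname{Var}\eta\le Va^2$.

**Theorem 3.** *For all $L\ge L_0$ and $V>0$,*
$$c\Big(\ln L+\frac{\sqrt L}{1+V}\Big)\le\frac L2-s^*(L,V)\le C\Big(\ln L+\frac{\sqrt L}{1+V}\Big).\tag{13}$$

Thus a logarithmic deficit requires, and can be achieved with, a relative variance of order $\sqrt L/\ln L$. The lower bound uses the next inequality, derived in Appendix C.

**Proposition 2.** *For $L\ge L_0$, every admissible law of mean one and finite variance satisfies $\epsilon\ge c/(\sqrt L\,\mathbb E\eta^2)$.*

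*Proof of Theorem 3.* By (3), $d\ge(L/6)\min(\epsilon,1)$. The lower bound therefore follows from Proposition 2 and Theorem 2. For $V\le1$ the upper bound follows from Theorem 1 and (4).

For $V>1$ use the law (6) with
$$\Lambda=64\ln L,\qquad a=1+\frac\Lambda L,\qquad\ell=1+\Big\lfloor\frac{VL}{2\Lambda}\Big\rfloor.$$
For large $L$ we have $a\le2$ and $\ell\ge2$. Also $\operatorname{Var}J\le q(\ell-1)^2\le V/2$, so the variance constraint holds for small $\sigma$.

Take $\sigma=0$ and put $T_0=\Lambda\ell/16\ge VL/32$. Each wait in a greedy run exceeds $\ell/2$ with probability $q\ell/(2a)\ge\Lambda/(4L)$. By the Chernoff bound, more than $\Lambda/8$ waits do so, except with probability $e^{-\Lambda/32}=L^{-2}$. In that case $t_L>T_0$.

A chain in $(0,T_0]$ with $X\ge2L$ visits sites $1,\dots,L$ in order, which forces $t_L\le T_0$. The same argument applies in the other direction. So, except with probability $2L^{-2}$, every chain in this window has $|X|<2L$. In all cases the window contains at most $L(T_0+1)$ events.

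Now sum the displacements over $n$ consecutive windows, allowing one connecting step per window, and apply (5) once to the whole chain. Using $|W|\le L$ in the exceptional windows, we get
$$\frac{\mathbb E_0H((0,nT_0])}{nT_0}\le2+\frac{2\mu_L}{T_0}+\frac4L+\frac{2L}{nT_0}.$$
Let $n\to\infty$. By (7) and (4), a sufficiently small $\sigma$ gives $d\le L\epsilon/4\le C(\ln L+\sqrt L/V)$. ∎

## V. DISCUSSION

The two terms of (11) have a simple interpretation. While all clocks are running, a causal chain can wind around the ring and profit from the imbalance $W$. This costs about $|W|/2$ updates per step. One paused site breaks the cycle and removes this cost, at the price of half an update. Since the PEs pause independently, a mean number $\lambda$ of paused sites leaves the cycle intact with probability about $e^{-\lambda}$. Proposition 1 shows that no other admissible law avoids this trade-off.

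The upper bounds are not special to rule (1). Any schedule that respects the dependences, and spends one step on each event, needs at least as many steps as the longest chain.

For $L=4$ the exact optimum is $s^*(4)=3/2$. Theorem 1 approaches this value. For the converse, arrange four given clocks in each of the three possible rings. Two events processed together lie on opposite sites, and no event of the other two sites falls between them. A later partner of an event must therefore lie on the first other site to have an event after it, and this determines the ring. The same holds for an earlier partner. Each event thus has a partner in at most two of the three rings. By symmetry the fraction $f$ of events with a partner is at most $2/3$, and $1/s=1-f/2\ge2/3$.

Pauses already help at $L=5$. There $\nu_5=17/48$, and Theorem 1 gives $24/13\approx1.846$. Equation (12) with $a^5=17/12$ gives $s^*(5)>1.865$.

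The laws that we construct depend on $L$. In an application the clocks are usually dictated by the physical model, so our results describe the range of possible performance. They do not decide whether the limiting Poisson utilization is below $1/4$, as simulations indicate [2,3]. We have not treated PEs that carry several sites.

## VI. SUMMARY

On a ring with one site per PE and independent increments from a common admissible law, the largest conservative speed-up is given by (9), up to an error that vanishes as $L\to\infty$. It is asymptotically twice the mean-field value of [3]. Nearly periodic clocks have the limiting update distribution (8) and a deficit of order $\sqrt L$. Rare pauses reduce the deficit to order $\ln L$, and (13) gives the variance that this requires.

## APPENDIX A: EFFICIENT CLOCKS ARE CONCENTRATED

In Appendices A–C the mean is $a=1$. We write $\kappa=\mathbb E|\eta-1|$, and $\eta'$ is an independent copy of $\eta$. The number of events of site $k$ in $I$ is $N_k(I)$. We use Campbell's formula, by which gaps with length in $dx$ start at rate $F(dx)$ per unit time. We also use Hoeffding's inequality [13]: a sum of $m$ independent variables in $[0,1]$ exceeds its mean by $z$ with probability at most $e^{-2z^2/m}$, and likewise for the lower tail.

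**Lemma 4.** *Every admissible law of mean one satisfies $\kappa\le1600\,\epsilon$.*

*Proof.* Form a chain from the events of one site, inserting in each gap the events of whichever neighbor has more of them there. Let $N(x)$ and $N'(x)$ be independent stationary counts in an interval of length $x$, and put $\rho_i=\Pr(N(x)\ge i)$. Campbell's formula and (2) give
$$\epsilon\ge\mathbb E\psi(\eta),\qquad\psi(x)=\mathbb E(N(x)-N'(x))^+=\sum_{i\ge1}\rho_i(1-\rho_i).$$

We have
$$\sum_i\rho_i=x,\qquad 1-\rho_1=\mathbb E(\eta-x)^+,\qquad x-\rho_1=\mathbb E(x-\eta)^+.$$
The increment after the $i$th event exceeds $x$ with probability $\bar F(x)$, so $\rho_i-\rho_{i+1}\ge\bar F(x)\rho_i$. Hence
$$1-\rho_i\ge1-\rho_1+\bar F(x)\sum_{j<i}\rho_j.$$
Also $2\sum_{j<i}\rho_i\rho_j=x^2-\sum_i\rho_i^2\ge x(x-\rho_1)$, where the sum on the left is over both indices. Therefore
$$\psi(x)\ge x\,\mathbb E(\eta-x)^++\tfrac12x\bar F(x)\,\mathbb E(x-\eta)^+.\tag{A1}$$

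For $x\ge2$ we have $\mathbb E(x-\eta)^+\ge x/2$, so $\psi(x)\ge\frac14x\,\mathbb E[\eta;\eta>x]$. It follows that
$$\epsilon\ge\tfrac14\mathbb E[\eta\eta';2\le\eta<\eta']=\tfrac18\big(\mathbb E[\eta;\eta\ge2]\big)^2.$$

If $\epsilon>1/800$, the lemma follows from $\kappa\le2$. Otherwise $\mathbb E[\eta;\eta\ge2]\le0.1$. Then $1\le0.5+2\bar F(1/2)+0.1$, so $\bar F(1/2)\ge0.2$.

The set of $x$ with $0.1\le\bar F(x)<0.2$ thus lies above $1/2$ and has probability $0.1$. It contains a point with $\psi(x)\le10\epsilon$. At this point (A1) gives $\mathbb E|\eta-x|\le400\epsilon$. Hence $|x-1|\le400\epsilon$ and $\kappa\le800\epsilon$. ∎

## APPENDIX B: DERIVATION OF EQ. (11)

By (3) and Lemma 4, both $\epsilon$ and $\kappa$ are $O(\ln L/L)$. Consequently $\lambda\le L\kappa=O(\ln L)$ and $2d=L\epsilon/2-o(1)$. Fix $\delta\in(0,1/10)$ and let $L$ be large. We bound $Q$ from below and apply Lemma 2.

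**Choice of the window.** Put $\Phi(x)=\delta/L+\int_2^x\bar F$. There is a $T\in[L^{1/10},L^{1/5}]$ such that
$$(1+\delta)T\bar F(\delta T)\le\Phi(\delta T).\tag{B1}$$
Otherwise $x\Phi'(x)/\Phi(x)>\delta/(1+\delta)$ throughout $[\delta L^{1/10},\delta L^{1/5}]$, and $\Phi$ would grow there by a positive power of $L$. This is impossible because $\delta/L\le\Phi\le\delta/L+\kappa$.

Let $n_k=N_k((0,T])$. Call site $k$ *good* if $n_k\le2T$ and no gap longer than $\delta T$ meets $[0,T]$. By (B1), the mean number of such long gaps is
$$\mathbb E[\eta+T;\eta>\delta T]=(1+\delta)T\bar F(\delta T)+\int_{\delta T}^\infty\bar F\le\frac{\lambda+\delta}L.$$
Hoeffding's inequality for the truncated increments $\min(\eta,1)$ gives $\Pr(n_k>2T)\le e^{-cT}$. So a site fails to be good with probability at most $(\lambda+2\delta)/L$.

The event $\mathcal G$ that all sites are good therefore satisfies
$$\Pr(\mathcal G)\ge(1-o(1))e^{-\lambda-2\delta}.\tag{B2}$$
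Given $\mathcal G$, the clocks remain independent and identically distributed. Conditioning on $\mathcal G$ at most doubles the probability of any event that involves at most $2T$ clocks.

**Walkers that return to their bonds.** List the events of sites $k$ and $k+1$ in $(0,T]$ in time order. A *defect* of bond $k$ is a pair of consecutive entries from the same site. During a defect the walker can cross that site, collect the events of its other neighbor, and cross back. It misses no event of bond $k$.

If $Y_k$ counts the additional events, then $A(k,k)\ge n_k+n_{k+1}+Y_k$. Hence
$$Q\ge2\sum_kn_k+\sum_kY_k.\tag{B3}$$

A gap of length $x$ inside the window is a defect of a given adjacent bond with probability $\phi(x)=\mathbb E(\eta-x)^+$. Independently, it contains on average $x$ events of the other neighbor. Since $\mathbb E[\eta;\eta>2]\le2\kappa$,
$$\sum_k\mathbb EY_k=2L\,\mathbb E[(T-\eta)^+\eta\,\phi(\eta)]\ge2(T-2)(1-2\kappa)\lambda=2T(\lambda-o(1)).\tag{B4}$$

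A bond has a defect with probability at most $2T\,\mathbb E\phi(\eta)=T\,\mathbb E|\eta-\eta'|\le2T\kappa$. If $D$ bonds have a defect, then
$$\mathbb E[D\mid\mathcal G]=O(T\ln L),\qquad\sum_kY_k\le4TD\ \text{ on }\mathcal G.\tag{B5}$$

**Walkers that rotate.** Let $m=\lfloor(2-6\delta)T\rfloor$. Consider the $2L$ greedy runs of $m$ crossings, one from each bond in each direction. Let $\mathcal S$ be the event that $\mathcal G$ holds and all these runs finish by time $T$.

A wait $R$ has density $\bar F\le1$. Thus $\Pr(R>1)=\kappa/2$ and $\mathbb E\min(R,1)\le(1+\kappa)/2$. In a given run, two waits exceed one with probability at most $(m\kappa)^2$. By Hoeffding's inequality, $\sum_i\min(R_i,1)$ exceeds $(1-2\delta)T$ with probability at most $e^{-\delta^2T/4}$.

Suppose neither happens and $\mathcal G$ holds. Then the only wait that may exceed one starts before $T$, so it is at most $\delta T$, and the run finishes in time. Therefore
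$$\Pr(\mathcal S^c\mid\mathcal G)\le4L\big(m^2\kappa^2+e^{-\delta^2T/4}\big)=o(1).$$

Let $\theta_k$ be the first positive event time of site $k$, and form $\chi_k$ and $W$ from these times. Given $\mathcal G$, the imbalance has the law described in Sec. II C. The Cauchy–Schwarz inequality and (4) give
$$\mathbb E[|W|\mathbf 1_{\mathcal S}\mid\mathcal G]=(1-o(1))\mu_L.\tag{B6}$$

On $\mathcal S$, suppose first that $W\ge0$. Let every walker make $m$ greedy crossings to the right and then rest. This permutes the bonds, and each site is crossed exactly $m$ times.

By telescoping, a walker's total is the number of events of its final bond in $(0,T]$, plus a term
$$N_{k-1}((0,t])-N_{k+1}((0,t])$$
for each crossing of a site $k$ at a time $t$. If bonds $k-1$ and $k$ have no defect, alternation shows that this term equals
$$\mathbf 1\{\theta_{k+1}>\theta_k\}-\mathbf 1\{\theta_{k-1}>\theta_k\}=\tfrac12(\chi_{k-1}+\chi_k).$$
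At the remaining sites, of which there are at most $2D$, it differs from this value by at most $3T$. If $W<0$, move to the left instead. In both cases
$$Q\ge2\sum_kn_k+m|W|-6mTD\quad\text{on }\mathcal S.\tag{B7}$$

**Combination.** Use (B7) on $\mathcal S$ and (B3) elsewhere. By (B5),
$$Q-2\sum_kn_k\ge\sum_kY_k+m\,\mathbf 1_{\mathcal S}\,(|W|-7TD).$$
Moreover $\mathbb E[TD\mid\mathcal G]=O(L^{2/5}\ln L)=o(\mu_L)$. Take expectations and divide by $2T$. Lemma 2, together with (B2), (B4) and (B6), gives
$$\frac{L\epsilon}2\ge\lambda-o(1)+(1-3\delta-o(1))\,e^{-2\delta}\mu_Le^{-\lambda}.$$
This holds for every fixed $\delta$. Letting $\delta\to0$ sufficiently slowly proves (11). ∎

## APPENDIX C: DERIVATION OF PROPOSITION 2

By Lemma 4 we may assume $\kappa\le1/50$. Put $M_2=\mathbb E\eta^2\ge1$ and $T=10LM_2$. A single walker will either rest on bond $L$ or make one circuit of the ring, whichever collects more events.

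Let $G_k(t)$ be the length of the gap of site $k$ that contains $t$, and define
$$\Delta_k(I)=\int_I\Big|\frac1{G_k(t)}-1\Big|\,dt.$$
For an interval $I=(t',t'']$,
$$\big|N_k(I)-|I|\big|\le1+\Delta_k(I).\tag{C1}$$
The term $1$ can be omitted if both endpoints are events of site $k$. A gap of length $\eta$ contributes at most $|\eta-1|$ to $\Delta_k$, and stationarity gives $\mathbb E\Delta_k((0,T])=\kappa T$.

For the greedy run write $I_k=(t_{k-1},t_k]$ and $I_{L+1}=\emptyset$. Its waits have mean $M_2/2$. For $1\le k<L$ put $\Delta_k^*=\Delta_k(I_{k+1}\cup I_{k+2})$.

The increments of clock $k$ after $t_k$ are independent, have law $F$, and are independent of the later waits. Since $\mathbb E\min(\eta,1)\ge1/2$, Wald's identity shows that on average at most $2(r+1)$ of them are needed to cover a length $r$. A second use of that identity gives
$$\mathbb E\Delta_k^*\le2\kappa(M_2+1)\le4\kappa M_2.$$

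Let $\mathcal E=\{t_L\le T,\ R_1\le1,\ R_2\le1\}$. By Markov's inequality, $\Pr(\mathcal E^c)\le0.05+\kappa\le0.07$. On $\mathcal E$ the walker makes a circuit as follows.

If $R_k\le1$, it crosses site $k-1$ at time $t_{k-1}$, or is already in place if $k=1$. During $I_k$ it collects at least one event, and $1=2R_k+(1-2R_k)$.

If $R_k>1$, then $k\ge3$. The walker postpones crossing site $k-1$ until the last event $t^*$ of that site before $t_k$. Put $n=N_{k-1}(I_k)$. By (C1),
$$n\ge R_k-1-\Delta_{k-1}(I_k),\qquad t^*-t_{k-1}\ge n-\Delta_{k-1}(I_k).$$
During $I_k$ it collects these $n$ events, the events of site $k-2$ in $(t_{k-1},t^*]$, and the event at $t_k$. By (C1) again, the total is at least
$$2R_k-2-3\Delta_{k-1}(I_k)-\Delta_{k-2}(I_k).$$

At time $t_L$ the walker crosses back to bond $L$ and rests until time $T$.

The density of $R_k$ is at most one. We can therefore choose independent uniform variables $U_k$ on $[0,1]$ with $U_k=R_k$ whenever $R_k\le1$. Put $\Sigma=\sum_k(1-2U_k)$ and
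$$\Xi=2+\Delta_1((0,T])+\Delta_L((0,T])+3\,\#\{k:R_k>1\}+3\sum_{k<L}\Delta_k^*.$$
On $\mathcal E$ the circuit collects at least $2T+\Sigma-\Xi$ events. Resting always collects at least $2T-\Xi$. Our estimates give $\mathbb E\Xi\le2+4\kappa T$, so Lemma 2 yields
$$\epsilon T\ge\mathbb E[\Sigma^+;\mathcal E]-2-4\kappa T.$$

The law of $\Sigma$ does not depend on $F$, and its variance is $L/3$. By the central limit theorem, $\Pr(\Sigma\ge\sqrt L/3)\ge0.27$ for $L\ge L_0$. Hence $\mathbb E[\Sigma^+;\mathcal E]\ge\sqrt L/15$. Lemma 4 now gives
$$6401\,\epsilon T\ge\frac{\sqrt L}{15}-2.$$
Since $T=10LM_2$, the proposition follows. ∎

## APPENDIX D: MOMENTS OF $W$

The signs $\chi_k$ have mean zero, and signs on disjoint sets of sites are independent. Three consecutive phases are monotone with probability $1/3$, so $\mathbb E\chi_k\chi_{k+1}=-1/3$. This gives $\mathbb EW^2=L/3$.

Dropping $\chi_L$ leaves a sum from a bounded, stationary, one-dependent sequence. The central limit theorem for such sequences [14] shows that $W/\sqrt{L/3}$ tends in law to a standard normal variable. Its second moment is bounded, so $\mu_L\sim\sqrt{2L/(3\pi)}$.

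Finally, $|W|\le L-2$, and
$$0\le L\nu_L-\mu_L=\mathbb E\frac{W^2}{L-|W|}\le\frac{2\,\mathbb EW^2}L+L^2\Pr(|W|>L/2).$$
Split the bonds into three classes, each consisting of disjoint bonds. Hoeffding's inequality for each class shows that the last probability is exponentially small in $L$. This proves (4).
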